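\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mf}{\mathfrak}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{\bfseries\sffamily The Free Energy of the Non-Archimedean Plasma to Constant Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ unit charges in the ring of integers of a non-archimedean local field, repelling logarithmically at a fixed inverse temperature $\beta>0$. Let $q$ be the order and $p$ the characteristic of the residue field. Sinclair's $q$th power law determines the canonical partition function $Z_N$ by a recursion in $N$. We show that its solution $\log(Z_N/N!)$ is the sum of explicit multiples of $N^2$ and $N\log N$, a term $N\,W(\log_qN)$ with $W$ continuous and periodic, a term $H(N)$ with $H$ continuous on $\Z_p$, and a remainder. The remainder is $O(N^{-c})$ for some $c>0$ when $\beta<2$, and it is zero for every $N\ge1$ when $\beta\ge2$. The function $W$ is nowhere differentiable, and both $W$ and $H$ change their behavior at $\beta=2$. The case $\beta=1$ gives, for every $q$ and up to a factor $1+O(N^{-c})$, the probability that a random monic polynomial of degree $N$ splits completely; Buhler, Goldstein, Moews and Rosenberg had obtained the periodic term for $q=2$. Finally, we show that the centered occupation numbers of balls converge in distribution along a sequence $N\to\infty$ exactly when that sequence converges $p$-adically.
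\end{abstract}

{\bf MSC2020:} 82B23, 82B26, 60G55, 11S05, 11S40

\section{Introduction}

This paper concerns a model of statistical physics whose behavior depends on the arithmetic of the number of particles.

Place $N$ identical charges in the ring of integers $\mf o$ of a non-archimedean local field, and let them repel through the logarithm of their distance at inverse temperature $\beta>0$. Suppose the residue field has $q$ elements and characteristic $p$. Sinclair \cite{Sin} showed that the grand canonical partition function of this plasma is the $q$th power of that of the maximal ideal. This yields a recursion for the canonical partition function $Z(N,\mf o,\beta)$, and with it formulas for the probabilities of cylinder sets. Any one of these quantities can thus be computed in finitely many steps. But how large is $Z(N,\mf o,\beta)$ when $N$ is large? Do the probabilities have limits? Is there a temperature at which the answers change?

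We answer these questions for every $q$ and every fixed $\beta>0$. Our main result, Theorem~\ref{main}, is the expansion
\[
\log\frac{Z(N,\mf o,\beta)}{N!}=-\frac{\beta\log q}{2(q-1)}N^2+\Big(\frac\beta2-1\Big)N\log N+N\,W(\log_qN)+H(N)+o(1).
\]
Here $W$ is continuous with period one, so it responds to the leading digits of $N$ in base $q$. The function $H$ is real valued and continuous on $\Z_p$, so it responds to the trailing digits. The remainder is bounded by a negative power of $N$ if $\beta<2$, and vanishes identically if $\beta\ge2$. We also prove that $W$ is nowhere differentiable (Theorem~\ref{nowhere}), and we find the sequences of $N$ along which the centered occupation numbers of balls converge in distribution (Theorem~\ref{cyl}).

The closest earlier work is that of Buhler, Goldstein, Moews and Rosenberg \cite{BGMR} on the probability $r_N$ that a random monic polynomial of degree $N$ over $\mf o$ splits into linear factors. This probability is $Z(N,\mf o,1)/N!$. They found the recursion at $\beta=1$ (see \cite{BCFG} for a generalization), and proved in their Theorem~5.1 that
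\[
\log_q r_N=-\frac{N^2}{2(q-1)}-\frac12N\log_qN+O(N).
\]
They also conjectured a periodic form for the third term, and proved their conjecture for $q=2$. The idea of looking for $W$ is therefore theirs. The case $\beta=1$ of our theorem supplies the periodic third term for every $q$, together with a fourth term and a remainder tending to zero.

For general $\beta$, Webster gave finite combinatorial formulas for the partition function \cite{Web1} and extended the power law to the projective line \cite{Web2}. When $q=2$ or $q=4$ the plasma is, after rescaling $\beta$, Chatterjee's hierarchical gas in dimension one or two \cite{Cha}. In the two-dimensional case the logarithm of the partition function is estimated to within $O(N\log N)$ in \cite[Claim 3]{NY}, following \cite{Cha}. We know of no earlier determination of the term of constant order, for any $q$ or any $\beta>0$.

The change we find at $\beta=2$ resembles the Kosterlitz--Thouless transition, which has been studied for hierarchical gases with charges of both signs in \cite{MP,BH}. In our model all charges have the same sign, and the transition is seen when $N$ is divisible by a high power of $q$.

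Several of our tools are classical. Convolution preserves log-concavity \cite{Hog}. The positivity of the kernel in Lemma~\ref{kernel} is an instance of Efron's monotonicity theorem \cite{Efr}. The coupling in Lemma~\ref{coupling} is controlled by the drift method for Markov chains \cite{MT}. The series defining $W$ is modeled on Delange's treatment of sums of digits \cite{Del}. We prove what we need of these, and take from \cite{Sin} only the facts recalled in Section~\ref{pf}.

The argument runs as follows. Log-concavity shows that the particles divide almost evenly among the cosets of the maximal ideal, and this gives the expansion up to a bounded error. The error is a function of the ratios $z_N=a_{N-1}a_{N+1}/a_N^2$, where $a_N=Z(N,\mf o,\beta)/N!$. The main work is to show that $z_N$ is, asymptotically, a $p$-adically continuous function of $N$. We do this by recognizing the derivative of the recursion as a Markov kernel which erases the last digit of $N$, up to a small random error.

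\section{The Canonical Ensemble}

\subsection{Notation}

Let $\mathbb K$ be a non-archimedean local field with ring of integers $\mf o$ and maximal ideal $\mf m$. The residue field has order $q$ and characteristic $p$. A generator of $\mf m$ has absolute value $1/q$, and $\mu$ is the Haar measure with $\mu(\mf o)=1$. For a ball $B\subseteq\mf o$ put
\[
Z(N,B,\beta)=\int_{B^N}\prod_{i<j}|\alpha_i-\alpha_j|^\beta\,d\mu^N(\boldsymbol\alpha),\qquad Z(0,B,\beta)=1 .
\]
The canonical ensemble $\PP_N$ is the probability measure on $\mf o^N$ with density proportional to the integrand, and $N_B$ is the number of particles in $B$.

We fix $\beta>0$ and write
\[
\gamma=\beta\log q,\qquad \kappa=\frac{\gamma}{q-1},\qquad g(s)=\sum_{0\le i<s}q^{(\beta-2)i}\quad(s=0,1,2,\dots,\infty).
\]
The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\beta$ and may change from line to line. Unless we say otherwise, the same holds for the constants in $O(\cdot)$. We write $A\asymp A'$ if $cA'\le A\le CA'$. Thus for $s\ge1$ the quantity $g(s)$ is of order $1$, $s$ or $q^{(\beta-2)s}$ according as $\beta<2$, $\beta=2$ or $\beta>2$.

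The ring $\Z_p$ will appear as a completion of the set of particle {\em numbers}, whatever the field $\mathbb K$ may be. For $\nu\in\Z_p$, let $\ord\nu$ be the largest $k$ such that $q^k$ divides $\nu$, with $\ord0=\infty$. Finally, $x^+=\max(x,0)$ and $\delta^2F(j)=F(j+1)-2F(j)+F(j-1)$.

\subsection{The Partition Function}\label{pf}

Put $a_n=Z(n,\mf o,\beta)/n!$ and $u_n=Z(n,\mf m,\beta)/n!$ for $n\ge0$, and $a_n=u_n=0$ for $n<0$. Particles in different cosets of $\mf m$ do not interact, and each coset is a rescaled copy of $\mf o$. From this, Sinclair \cite[Sections 4 and 5]{Sin} obtains
\begin{equation}\label{rec}
a_N=\sum_{n_1+\dots+n_q=N}u_{n_1}\cdots u_{n_q},\qquad u_n=q^{-n}e^{-\gamma\binom n2}a_n .
\end{equation}
The first identity says that $a$ is the convolution power $u^{*q}$, which is the $q$th power law. For the same reasons, the cosets have occupancy vector $\bn=(n_1,\dots,n_q)$ with $\PP_N$-probability $u_{n_1}\cdots u_{n_q}/a_N$, and given $\bn$ they contain independent rescaled copies of the ensembles $\PP_{n_1},\dots,\PP_{n_q}$.

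Our main theorem describes the solution of \eqref{rec}.

\begin{thm}\label{main}
For every $q$ and every $\beta>0$ there are a continuous function $W:\R\to\R$ of period $1$ and a continuous function $H:\Z_p\to\R$ such that, for $N\ge1$,
\begin{equation}\label{expansion}
\log\frac{Z(N,\mf o,\beta)}{N!}=-\frac{\beta\log q}{2(q-1)}N^2+\Big(\frac\beta2-1\Big)N\log N+N\,W(\log_qN)+H(N)+\varepsilon_N ,
\end{equation}
where
\begin{enumerate}
\item $\varepsilon_N=O(N^{-c})$ if $0<\beta<2$;
\item $\varepsilon_N=0$ for all $N\ge1$ if $\beta\ge2$.
\end{enumerate}
The functions $W$ and $H$ are determined by the condition $\varepsilon_N\to0$. Moreover, for all $\nu\in\Z_p$,
\begin{equation}\label{Hsize}
-H(\nu)\asymp\begin{cases}1&\text{if }\beta<2,\\ (1+\ord\nu)^{-1}&\text{if }\beta=2,\\ q^{-(\beta-2)\ord\nu}&\text{if }\beta>2.\end{cases}
\end{equation}
In particular, $H(0)=0$ if and only if $\beta\ge2$.
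\end{thm}

The proof is completed in Section~\ref{proofmain}, where $W$ and $H$ are given by the geometrically convergent series \eqref{Gdef} and \eqref{Hdef}. We do not determine the best exponent $c$. Since $r_N=Z(N,\mf o,1)/N!$ (see \cite{BGMR} and \cite[Section 2.2]{Web2}), the following is a special case.

\begin{cor}
For every $q$, a Haar random monic polynomial of degree $N$ over $\mf o$ splits completely with probability
\[
r_N=q^{-N^2/(2q-2)}\,N^{-N/2}\exp\big(N\,W(\log_qN)+H(N)\big)\big(1+O(N^{-c})\big),
\]
where $W$ and $H$ are the functions of Theorem~\ref{main} for $\beta=1$.
\end{cor}

\section{Occupancy of the Cosets of $\mf m$}

\subsection{Log-Concavity}

Let $b=(b_n)_{n\in\Z}$ be positive for $n\ge0$ and zero for $n<0$, and put $D(b)_n=b_n^2-b_{n-1}b_{n+1}$. We call such a sequence {\em log-concave} if $D(b)\ge0$. In that case $b_ib_j\ge b_{i-1}b_{j+1}$ whenever $i\le j$.

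\begin{lemma}\label{lc}
If $b$ and $b'$ are log-concave, then $D(b*b')\ge D(b)*D(b')\ge0$. The sequence $a$ is log-concave.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula,
\[
D(b*b')_N=\sum_{i\le j}(b_ib_j-b_{i-1}b_{j+1})(b'_{N-j}b'_{N-i}-b'_{N-j-1}b'_{N-i+1}).
\]
Every term is non-negative, and those with $i=j$ sum to $(D(b)*D(b'))_N$.

Define $a^{(k)}$ in the same way as $a$, but with $|\alpha_i-\alpha_j|$ replaced by $\max(|\alpha_i-\alpha_j|,q^{-k})$. Then $a^{(0)}_n=1/n!$ is log-concave. Splitting the integral over cosets shows that $a^{(k+1)}$ is the $q$th convolution power of $q^{-n}e^{-\gamma\binom n2}a_n^{(k)}$. By induction every $a^{(k)}$ is log-concave, and $a^{(k)}_n\to a_n$ by dominated convergence.
\end{proof}

We call a log-concave sequence $b$ {\em admissible} if
\[
\frac{b_{j-1}b_{j+1}}{b_j^2}=e^{-\gamma}\xi_j\quad\text{with}\quad \xi_j\le1\qquad(j\ge1).
\]
We set $\xi_j=0$ for $j\le0$, and call $\xi$ the {\em profile} of $b$. By \eqref{rec} and Lemma~\ref{lc}, $u$ is admissible, with profile
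\[
z_j=\frac{a_{j-1}a_{j+1}}{a_j^2}\quad(j\ge1),\qquad z_j=0\quad(j\le0).
\]

\subsection{The Weight of an Occupancy Vector}

Let $\bn\in\Z^q$ have sum $N=qm+r$, where $0\le r<q$. We call $\bn$ {\em balanced} if all its entries are $m$ or $m+1$. For $j\in\Z$ put
\[
\chi_j(\bn)=\sum_i(n_i-j)^+-(N-qj)^+=\min\Big\{\sum_i(n_i-j)^+,\ \sum_i(j-n_i)^+\Big\}.
\]
This non-negative integer is non-zero exactly when $\min_in_i<j<\max_in_i$. For every $F:\Z\to\R$,
\begin{equation}\label{sbp}
\sum_iF(n_i)=(q-r)F(m)+rF(m+1)+\sum_j\chi_j(\bn)\,\delta^2F(j).
\end{equation}
Indeed, this holds for affine functions and for the functions $n\mapsto(n-j)^+$, and these span all functions on any finite interval. Taking $F(n)=(n-N/q)^2$ gives
\begin{equation}\label{gauss}
2\sum_j\chi_j(\bn)\ge\sum_i(n_i-N/q)^2-q .
\end{equation}

For any function $\xi:\Z\to[0,1]$ and any $N\in\Z$ define, with $0^0=1$,
\[
\omega(\bn;\xi)=\prod_j(e^{-\gamma}\xi_j)^{\chi_j(\bn)},\qquad
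\Theta_N(\xi)=\sum_{\substack{\bn\in\Z^q\\ n_1+\dots+n_q=N}}\omega(\bn;\xi).
\]
Adding $1$ to every entry of $\bn$ shows that $\Theta_{N+q}(\xi)=\Theta_N(\xi_{1+\cdot})$.

\begin{lemma}\label{theta}
For all $\xi,\xi':\Z\to[0,1]$ and all integers $N$ and $m$,
\[
1\le\Theta_N(\xi)\le C,\qquad \Theta_{qm}(\xi)-1\asymp\xi_m,\qquad
|\Theta_N(\xi)-\Theta_N(\xi')|\le C\sum_je^{-|j-N/q|}|\xi_j-\xi'_j| .
\]
\end{lemma}

\begin{proof}
Balanced vectors have weight $1$, and \eqref{gauss} bounds $\Theta_N$ by a Gaussian sum. If $N=qm$, there is one balanced vector and every other vector has $\chi_m\ge1$. The vector $(m-1,m+1,m,\dots,m)$ has weight $e^{-\gamma}\xi_m$. This gives the second estimate. For the third, note that
\[
|\omega(\bn;\xi)-\omega(\bn;\xi')|\le e^{-\gamma\sum_j\chi_j(\bn)}\sum_j\chi_j(\bn)|\xi_j-\xi'_j|,
\]
and that $\chi_j(\bn)\ne0$ forces $\max_i|n_i-N/q|\ge|j-N/q|$. Now sum over $\bn$ using \eqref{gauss}.
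\end{proof}

Suppose $b$ is admissible with profile $\xi$, and $\bn$ has sum $N=qm+r\ge0$. Then
\begin{equation}\label{weight}
b_{n_1}\cdots b_{n_q}=b_m^{q-r}b_{m+1}^r\,\omega(\bn;\xi).
\end{equation}
If all $n_i\ge0$ this is \eqref{sbp} with $F=\log b$. Otherwise $\chi_0(\bn)\ge1$ and both sides vanish.

We abbreviate $\Theta_N=\Theta_N(z)$. By \eqref{weight}, the recursion \eqref{rec} becomes
\begin{equation}\label{arec}
a_N=u_m^{q-r}u_{m+1}^r\,\Theta_N\qquad(N=qm+r\ge0,\ 0\le r<q).
\end{equation}
Taking second differences of the logarithms, we find that for $N\ge1$,
\begin{equation}\label{zrec}
z_N=\frac{\Theta_{N-1}\Theta_{N+1}}{\Theta_N^2}\times\begin{cases}q^{-\beta}z_{N/q}&\text{if }q\mid N,\\ 1&\text{if }q\nmid N.\end{cases}
\end{equation}

\subsection{The Critical Temperature}

\begin{lemma}\label{size}
For all $N\ge1$ we have $z_N\asymp1/g(1+\ord N)$.
\end{lemma}

\begin{proof}
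If $q\nmid N$, this follows from \eqref{zrec} and Lemma~\ref{theta}. We claim that for $m\ge1$,
\begin{equation}\label{defect}
q\,\Theta_{qm}-\Theta_{qm\pm1}\asymp z_m .
\end{equation}
There are $q$ balanced vectors with sum $qm\pm1$, so $\Theta_{qm\pm1}\ge q$. Since $\Theta_{qm}\le1+Cz_m$, the upper bound follows.

A vector with sum $qm+1$ has an entry $n_i\ge m+1$. Lowering that entry by one does not decrease $\omega(\bn;z)$, by \eqref{weight} and the inequality $u_{n_i}/u_{n_i-1}\le u_{m+1}/u_m$. By symmetry, then,
\[
\Theta_{qm+1}\le q\sum_{\substack{n_1+\dots+n_q=qm\\ n_1\ge m}}\omega(\bn;z)\le q\,(\Theta_{qm}-e^{-\gamma}z_m),
\]
because $(m-1,m+1,m,\dots,m)$ is missing from the sum. For $qm-1$ we raise an entry $n_i\le m-1$ instead, and the missing vector is $(m+1,m-1,m,\dots,m)$. This proves \eqref{defect}.

Thus $q\Theta_{qm}/\Theta_{qm\pm1}=1+\theta_\pm z_m$ with $\theta_\pm\asymp1$, and \eqref{zrec} gives
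\[
\frac1{z_{qm}}=q^{\beta-2}\,\frac{(1+\theta_+z_m)(1+\theta_-z_m)}{z_m}=q^{\beta-2}\Big(\frac1{z_m}+\theta_m\Big),\qquad\theta_m\asymp1 .
\]
Iterating this $\ord N$ times, starting from $m=N/q^{\ord N}$, proves the lemma.
\end{proof}

The number $2$ can be understood by comparing energy with entropy. In an evenly spread state of $N=q^k$ particles, moving one particle to another coset of $\mf m$ costs an energy of about $\log N$. There are about $N^2$ ways to choose the particle and the ball of radius $1/N$ that receives it. One therefore expects such defects to have total weight about $N^{2-\beta}$.

\section{Ensembles with Congruent Numbers of Particles}

In this section we show that $z_N$ and $z_{N'}$ are close when $N$ and $N'$ are large and congruent modulo a high power of $q$.

\subsection{The Recursion as a Markov Kernel}

Let $b$ be admissible with profile $\xi$, and put $\ell_n=\log(b_{n+1}/b_n)$. For $N,n\ge0$ define
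\[
P(N,n)=\frac{\partial}{\partial\ell_n}\log\frac{(b^{*q})_{N+1}}{(b^{*q})_N}.
\]
The quotient depends only on $\ell_0,\dots,\ell_N$, so $P(N,n)=0$ for $n>N$.

\begin{lemma}\label{kernel}
$P$ is a Markov kernel on $\Z_{\ge0}$. With $m=\lfloor N/q\rfloor$, and with constants independent of $b$,
\begin{itemize}
\item[(a)] $P(N,m)\ge c$;
\item[(b)] $P(N,m-1)\ge c\,\xi_m$ if $N=qm$ and $m\ge1$;
\item[(c)] $P(N,n)\le q^2e^{-\gamma|n-m|}\prod_j\xi_j$, the product being over $\min(m,n)<j\le\max(m,n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_N$ be the probability measure on vectors with sum $N$ given by
\[
Q_N(\bn)=\frac{b_{n_1}\cdots b_{n_q}}{(b^{*q})_N}=\frac{\omega(\bn;\xi)}{\Theta_N(\xi)}.
\]
Since $b_j=b_0\exp(\ell_0+\dots+\ell_{j-1})$, differentiation gives
\begin{equation}\label{Pformula}
P(N,n)=q\big(Q_{N+1}\{n_1>n\}-Q_N\{n_1>n\}\big).
\end{equation}
The mean of $n_1$ under $Q_N$ is $N/q$, so $\sum_nP(N,n)=1$. Put $b'=b^{*(q-1)}$. Then \eqref{Pformula} can be written
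\[
P(N,n)=\frac q{(b^{*q})_N(b^{*q})_{N+1}}\sum_{i\le n<j}b_ib_j\,(b'_{N+1-j}b'_{N-i}-b'_{N-j}b'_{N+1-i}).
\]
By Lemma~\ref{lc} every term is non-negative, so $P$ is a Markov kernel.

The term with $i=n$ and $j=n+1$ is $b_nb_{n+1}D(b')_{N-n}$. Since $D(b)_j\ge(1-e^{-\gamma})b_j^2$, Lemma~\ref{lc} gives $D(b')_{n_2+\dots+n_q}\ge c\,b_{n_2}^2\cdots b_{n_q}^2$. Hence, for every non-negative $\bn$ with sum $N$,
\[
P(N,n_1)\ge c\,Q_N(\bn)\,Q_{N+1}(n_1+1,n_2,\dots,n_q).
\]
For (a), take $\bn$ balanced with $n_1=m$. For (b), take $\bn=(m-1,m+1,m,\dots,m)$. In both cases $(n_1+1,n_2,\dots,n_q)$ is balanced, and the bound follows from Lemma~\ref{theta}.

For (c), first let $n>m$, and use $P(N,n)\le q\,Q_{N+1}\{n_1>n\}$. A vector in this event has an entry $n_i\le m$, because $N+1\le q(m+1)$. Moving a particle from position $1$ to position $i$ multiplies the probability by $\exp(\ell_{n_i}-\ell_{n_1-1})\ge\exp(\ell_m-\ell_n)$. Each vector arises from fewer than $q$ such moves. So $Q_{N+1}\{n_1>n\}\le q\exp(\ell_n-\ell_m)$, which gives (c).

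If $n<m$, use $P(N,n)\le q\,Q_N\{n_1\le n\}$. A vector in this event has an entry $n_i\ge m+1$. Moving a particle from position $i$ to position $1$ multiplies the probability by at least $\exp(\ell_n-\ell_m)$, and we conclude in the same way. The case $n=m$ is trivial.
\end{proof}

For $M\ge1$ and $n\ge0$ define
\[
w_M(n)=\log\frac{a_{n+M+1}}{a_{n+M}}-\log\frac{a_{n+1}}{a_n},
\]
so that
\begin{equation}\label{wdiff}
w_M(j)-w_M(j-1)=\log\frac{z_{j+M}}{z_j}\qquad(j\ge1).
\end{equation}

\begin{lemma}\label{compare}
For each $M\ge1$ there is a Markov kernel $P_M$ on $\Z_{\ge0}$, with $P_M(x,n)=0$ for $n>x$, such that for all $x\ge0$,
\[
w_{qM}(x)=\sum_nP_M(x,n)\,w_M(n)-\gamma M+O\Big(\frac{z_M}{1+x}\Big).
\]
This kernel satisfies Lemma~\ref{kernel}(a). It satisfies (b) with $\min(z_m,z_{m+M})$ in place of $\xi_m$, and (c) with $\max(z_j,z_{j+M})$ in place of $\xi_j$.
\end{lemma}

\begin{proof}
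Let $\tilde u_n=u_{n+M}$ for $n\ge0$ and $\tilde u_n=0$ for $n<0$. For $0<s<1$ the sequence $u^{1-s}\tilde u^s$ is admissible, with profile $z_j^{1-s}z_{j+M}^s$. Let $P_M$ be the integral over $s$ of the corresponding kernels. It inherits the stated bounds. By \eqref{rec},
\[
\log\frac{\tilde u_{n+1}}{\tilde u_n}-\log\frac{u_{n+1}}{u_n}=w_M(n)-\gamma M .
\]
So, writing $\tilde a=\tilde u^{*q}$, the fundamental theorem of calculus gives
\[
\log\frac{\tilde a_{x+1}}{\tilde a_x}-\log\frac{a_{x+1}}{a_x}=\sum_nP_M(x,n)\,w_M(n)-\gamma M .
\]

Now $\tilde a_x/a_{x+qM}$ is the $\PP_{x+qM}$-probability that every coset holds at least $M$ particles. It is at least $c$, since balanced vectors have this property. A vector without the property has $\chi_M\ge1$, and has an entry at distance more than $x/q$ from the mean $M+x/q$. By \eqref{gauss} such vectors have total probability $O(z_M/(1+x))$. Hence $\log\tilde a_x=\log a_{x+qM}+O(z_M/(1+x))$, and the lemma follows.
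\end{proof}

\subsection{Coupling}\label{couplingsec}

Fix integers $k\ge2$ and $N\ge1$, and a positive multiple $M$ of $q^k$. Put $T=\lfloor k/2\rfloor$ and $M_t=M/q^t$. We define random integers $X_t$ and $Y_t$ in $[0,N]$, for $0\le t\le T$, starting from $X_0=N$ and $Y_0=N-1$. From time $t$ to time $t+1$ each moves according to $P_{M_{t+1}}$. They move independently if $X_t\ne Y_t$, and together if $X_t=Y_t$. Let $d_t=|X_t-Y_t|$.

\begin{lemma}\label{coupling}
We have $\sum_{t<T}\E d_t\le C/z_N$. If $\beta\ne2$, then also $\E d_T\le Ce^{-ck}/z_N$.
\end{lemma}

\begin{proof}
Condition on $(X_t,Y_t)=(x,y)$, where $t<T$ and $x\ne y$. We drop the index $t$, use primes for values at time $t+1$, and write $\bar x=\lfloor x/q\rfloor$ and $\bar y=\lfloor y/q\rfloor$. By (a), we have $(x',y')=(\bar x,\bar y)$ with probability at least $c$. By (c),
\begin{equation}\label{ddrift}
\E d'\le d/2+C_1 .
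\end{equation}
We will define, as functions of $(t,X_t,Y_t)$, an integer $s\ge0$ and a real number $U\ge cd$, both vanishing exactly when $d=0$, with the following properties. At time zero, $U\le Cg(1+\ord N)$. For $x\ne y$,
\begin{equation}\label{drift}
\PP\{s'<s\}\ge c_0,\qquad \E U'\le U-cF+C_2\mathbf 1_{\{s\le S\}},
\end{equation}
where $F=U$ if $\beta\ne2$ and $F=d$ if $\beta=2$. The constants $c_0$, $C_2$ and $S$ will depend only on $q$ and $\beta$.

\smallskip
{\em The case $\beta<2$.} Take $s=U=d$. If $d\ge2$, then $|\bar x-\bar y|\le\lceil d/q\rceil<d$. If $d=1$, then either $\bar x=\bar y$ or $\{x,y\}=\{qm-1,qm\}$ for some $m\ge1$. In the latter case both points move to $m-1$ with probability at least $c$, by (a), (b) and Lemma~\ref{size}. This gives the first part of \eqref{drift}, and the second follows from \eqref{ddrift}.

\smallskip
{\em The case $\beta\ge2$.} Now the chains rarely cross a multiple of a high power of $q$, and we need a distance which takes this into account. Let $\sigma(x,y)$ be the least $i\ge0$ with $\lfloor x/q^i\rfloor=\lfloor y/q^i\rfloor$. This is an ultrametric, and
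\[
\sigma(x,y)=1+\max\{\ord j:\ x<j\le y\}\qquad(x<y).
\]
Put $\sigma_t=\min(\sigma,k-t)$, which is again an ultrametric, and take $s=\sigma_t(x,y)$. Then $\sigma_{t+1}(\bar x,\bar y)=s-1$, which gives the first part of \eqref{drift}.

We next bound the contribution of the event $s'>s$. Since $M_{t+1}$ is divisible by $q^{k-t-1}$, Lemma~\ref{size} gives
\[
\max(z_j,z_{j+M_{t+1}})\le\frac C{g(\min(1+\ord j,\,k-t))}\qquad(j\ge1).
\]
Using this in (c) for an index $j$ of maximal order, we get
\begin{equation}\label{wall}
\PP\{x'=n\}\le\frac{Ce^{-\gamma|n-\bar x|}}{g(\sigma_{t+1}(n,\bar x))}\qquad(n\ne\bar x).
\end{equation}
If $s=k-t$, then $s'>s$ is impossible. Otherwise $s=\sigma(x,y)$. Then $d<q^s$, and there is an integer $i$ within $d$ of both $x$ and $y$ with $\ord i=s-1$. Suppose $\sigma(n,\bar x)>s$. Then there is an integer $j$ with $\ord j\ge s$ and $|j-\bar x|\le|n-\bar x|$. As $qj-i$ is a non-zero multiple of $q^{s-1}$,
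\[
q^{s-1}\le|qj-i|\le q|n-\bar x|+q+d\le3qd\,|n-\bar x| .
\]
Combining this with \eqref{wall},
\[
\E\big[g(\sigma_{t+1}(x',\bar x))\mathbf 1_{\{\sigma(x',\bar x)>s\}}\big]\le Cdq^{-s}\sum_n|n-\bar x|e^{-\gamma|n-\bar x|}\le Cdq^{-s}.
\]
The same holds for $y$. Since $s'\le\max\{s-1,\ \sigma_{t+1}(x',\bar x),\ \sigma_{t+1}(y',\bar y)\}$, we obtain in all cases
\[
\E g(s')\le g(s)-c_0\,q^{(\beta-2)(s-1)}+C\min(1,dq^{-s}).
\]
Take $U=g(s)+\epsilon d$ with $\epsilon=c_0/(2C_1)$, and choose $S$ so that the last term is at most $\epsilon d/4$ when $s>S$. Then \eqref{ddrift} gives
\[
\E U'\le U-\frac{c_0}2\,q^{(\beta-2)(s-1)}-\frac\epsilon4\,d+C_2\mathbf 1_{\{s\le S\}}.
\]
This proves \eqref{drift}, because $q^{(\beta-2)(s-1)}\asymp g(s)$ when $\beta>2$. The bound at time zero holds because $\sigma(N-1,N)=1+\ord N$.

\smallskip
{\em Conclusion.} Put $\eta=c_0/2$ and
\[
V=U+C_2\eta^{-S}\big(1-\eta^{\min(s,S)}\big).
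\]
If $1\le s\le S$, then $\E\eta^{\min(s',S)}\ge c_0\eta^{s-1}=2\eta^s\ge\eta^s+\eta^S$. If $s>S$, the second term of $V$ cannot increase. So \eqref{drift} gives $\E V'\le V-cF$, and this is trivially true when $x=y$ as well. Also $V\asymp U$, and $V_0\le C/z_N$ by Lemma~\ref{size}. Summing over $t$ proves the first assertion. If $\beta\ne2$, then $\E V'\le(1-c)V$, which proves the second.
\end{proof}

\subsection{$p$-adic Continuity}

\begin{thm}\label{cont}
Let $k\ge1$, and let $N$ and $N'$ be non-negative integers with $N\equiv N'\pmod{q^k}$. If $\beta<2$, assume also that $N,N'\ge q^k$. Then
\[
|z_N-z_{N'}|\le\begin{cases}Ce^{-ck}&\text{if }\beta\ne2,\\ C/k&\text{if }\beta=2.\end{cases}
\]
\end{thm}

\begin{proof}
We may assume that $k\ge2$ and $N'=N+M$ with $M>0$. If $N=0$, then $\beta\ge2$, and the claim follows from Lemma~\ref{size} because $z_0=0$. So let $N\ge1$, and use the chains of Section~\ref{couplingsec}.

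Consider the quantity $\E[w_{M_t}(X_t)-w_{M_t}(Y_t)]$. By \eqref{wdiff}, it equals $\log(z_{N'}/z_N)$ at $t=0$, and for every $t\le T$ its absolute value is at most $L\,\E d_t$, where
\[
L=\max\big\{|\log(z_{j+M_t}/z_j)|:\ 1\le j\le N,\ 0\le t\le T\big\}.
\]
We compare consecutive times by Lemma~\ref{compare}. The terms $\gamma M_{t+1}$ cancel, and the two error terms cancel when $X_t=Y_t$. Thus for every $t\le T$,
\begin{equation}\label{master}
\Big|\log\frac{z_{N'}}{z_N}\Big|\le L\,\E d_t+C\sum_{i<T}z_{M_{i+1}}\,\E\Big[\mathbf 1_{\{d_i\ne0\}}\Big(\frac1{1+X_i}+\frac1{1+Y_i}\Big)\Big].
\end{equation}

Suppose $\beta<2$. Then $L\le C$ and $z_N\ge c$ by Lemma~\ref{size}. By (c) we have $\E|X_{i+1}-X_i/q|\le C$, and so $\E|X_i-N/q^i|\le C$. Since $1+N/q^i\le(1+X_i)(1+|X_i-N/q^i|)$, it follows that
\[
\E\frac1{1+X_i}\le\frac{Cq^i}N\le Cq^{i-k}.
\]
The same holds for $Y_i$. Taking $t=T$ in \eqref{master} and applying Lemma~\ref{coupling} proves the theorem in this case.

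Suppose $\beta\ge2$, and assume for now that $N<q^k$ and $N'<q^{2k}$. In the definition of $L$, the numbers $\ord j$ and $\ord(j+M_t)$ are either equal or both in $[k/2,2k]$. So Lemma~\ref{size} gives $L\le C$ if $\beta=2$, and $L\le Ck$ if $\beta>2$. It also gives $z_{M_{i+1}}\le C/g(T)$ for $i<T$. By Lemma~\ref{coupling}, the sum in \eqref{master} is therefore at most $C/(g(T)z_N)$.

If $\beta>2$, take $t=T$. If $\beta=2$, use Lemma~\ref{coupling} to choose $t<T$ with $\E d_t\le C/(Tz_N)$. We find that $z_N|\log(z_{N'}/z_N)|$ is at most $Ce^{-ck}$ or $C/k$, respectively. Since $\ord N=\ord N'$, we have $z_{N'}\asymp z_N$, and the required bound follows.

For general $N$, let $N^{(i)}$ be the least non-negative residue of $N$ modulo $q^{2^ik}$. Apply the cases already treated, with $2^ik$ in place of $k$, to the pair $N^{(i)},N^{(i+1)}$. Summing over $i\ge0$ gives the required bound for $|z_N-z_{N^{(0)}}|$. The same holds for $N'$, which has the same residue $N^{(0)}$.
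\end{proof}

By Theorem~\ref{cont}, for each $\nu\in\Z_p$ the numbers $z_N$ have a limit $\zeta(\nu)$ as $N\to\infty$ in $\R$ and $N\to\nu$ in $\Z_p$. The function $\zeta:\Z_p\to[0,1]$ is continuous. Define
\[
\vartheta(q\nu+r)=\Theta_r\big(\zeta(\nu+\cdot)\big)\qquad(\nu\in\Z_p,\ 0\le r<q).
\]
By Lemma~\ref{theta}, $\vartheta:\Z_p\to[1,C]$ is continuous. For $N\in\Z$ we have $\vartheta(N)=\Theta_N(\zeta|_\Z)$.

\begin{cor}\label{limit}
If $\beta<2$, then $z_N=\zeta(N)+O(N^{-c})$ and $\Theta_N=\vartheta(N)+O(N^{-c})$ for $N\ge1$. If $\beta\ge2$, then $z_N=\zeta(N)$ and $\Theta_N=\vartheta(N)$ for all $N\ge0$. For all $\beta>0$ and $\nu\in\Z_p$,
\[
\log\vartheta(q\nu)\asymp\zeta(\nu)\asymp1/g(1+\ord\nu).
\]
\end{cor}

\begin{proof}
For the assertions about $z_N$, let $N'\to\infty$ with $N'\to N$ in $\Z_p$ in Theorem~\ref{cont}. We may take $k=\lfloor\log_qN\rfloor$ when $\beta<2$, and $k$ arbitrarily large when $\beta\ge2$.

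The assertion about $\Theta_N$ for $\beta<2$ then follows from the last estimate in Lemma~\ref{theta}. For $\beta\ge2$, a vector with sum $N\ge0$ and a negative entry has weight zero for both $z$ and $\zeta$, since $z_0=\zeta(0)=0$. The weights of the other vectors involve only indices $j\ge1$, where $z$ and $\zeta$ agree. The final display follows from Lemmas~\ref{theta} and~\ref{size}.
\end{proof}

\section{The Free Energy}

\subsection{The Expansion}\label{proofmain}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $f$, $\psi$ and $\phi$ be the functions on $[0,\infty)$ obtained from $\log a_n$, $\log u_n$ and $\log\Theta_n$ by linear interpolation. With $\{x\}$ the fractional part of $x$, \eqref{rec} gives
\[
\psi(x)=f(x)-x\log q-\frac\gamma2\big(x^2-x+\{x\}(1-\{x\})\big).
\]
Equation \eqref{arec} says that $f(qx)=q\psi(x)+\phi(qx)$ when $qx$ is an integer. Both sides are affine between consecutive such points, so this holds for all $x\ge0$. For $x>0$ put
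\[
R(x)=f(x)+\frac\kappa2x^2-\Big(\frac\beta2-1\Big)x\log x,\qquad
\rho(x)=\frac1q\phi(qx)-\frac\gamma2\{x\}(1-\{x\}).
\]
Because $q\kappa=\kappa+\gamma$ and $\gamma/2-\log q=(\beta/2-1)\log q$, the two identities above combine to give
\[
R(qx)=qR(x)+q\rho(x).
\]
The function $\rho$ is continuous, and it is bounded by Lemma~\ref{theta}. Therefore
\begin{equation}\label{Gdef}
G(x)=R(x)+\sum_{k\ge0}q^{-k}\rho(q^kx)
\end{equation}
is continuous and satisfies $G(qx)=qG(x)$. That is, $G(x)=x\,W(\log_qx)$ with $W$ continuous of period $1$.

At an integer $N\ge1$, \eqref{Gdef} reads
\[
R(N)=N\,W(\log_qN)-\sum_{k\ge1}q^{-k}\log\Theta_{q^kN}.
\]
Define a continuous function on $\Z_p$ by
\begin{equation}\label{Hdef}
H(\nu)=-\sum_{k\ge1}q^{-k}\log\vartheta(q^k\nu).
\end{equation}
Then \eqref{expansion} holds with
\[
\varepsilon_N=\sum_{k\ge1}q^{-k}\log\frac{\vartheta(q^kN)}{\Theta_{q^kN}},
\]
and both assertions about $\varepsilon_N$ follow from Corollary~\ref{limit}. The same corollary gives
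\[
-H(\nu)\asymp\sum_{k\ge1}\frac{q^{-k}}{g(k+\ord\nu)}\asymp\frac1{g(1+\ord\nu)},
\]
which is \eqref{Hsize}.

For uniqueness, the differences $W_0$ and $H_0$ of two solutions satisfy $N\,W_0(\log_qN)+H_0(N)\to0$. Every point of $\R/\Z$ is a limit point of the sequence $\log_qN$, and $H_0$ is bounded, so $W_0=0$. Every point of $\Z_p$ is a limit of integers tending to infinity, so $H_0=0$.
\end{proof}

\subsection{The Roughness of the Periodic Term}

Nothing so far excludes the possibility that the oscillations in \eqref{Gdef} cancel, leaving $W$ smooth or even constant. We show that this never happens.

\begin{thm}\label{nowhere}
For every $q$ and every $\beta>0$, the function $W$ has no finite one-sided derivative at any point.
\end{thm}

\begin{proof}
It suffices to prove this for $G$. Suppose $G$ has a finite right derivative $\lambda$ at $x>0$. As $k\to\infty$,
\[
G(q^kx+y)=q^kG(x+q^{-k}y)=q^kG(x)+\lambda y+o(1),
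\]
uniformly for $y$ in bounded subsets of $[0,\infty)$. So with $N_k=\lfloor q^kx\rfloor$ we have $\delta^2G(N_k+j)\to0$ for each integer $j\ge2$. For a left derivative the same holds for each $j\le-1$. On the other hand, \eqref{expansion} gives
\[
\log z_N=-\kappa+\delta^2G(N)+\delta^2H(N)+o(1).
\]
Pass to a subsequence along which $N_k\to\nu$ in $\Z_p$. We find that
\begin{equation}\label{cobound}
\zeta=\exp(-\kappa+\delta^2H)
\end{equation}
at each of the points $\nu+j$. These points are dense, so \eqref{cobound} holds on all of $\Z_p$.

For $n\in\Z$ put
\[
\hat a_n=e^{H(n)-\kappa n^2/2},\qquad \hat u_n=e^{H(n)-q\kappa n^2/2}.
\]
By \eqref{cobound}, $\delta^2\log\hat a=\log\zeta$ and $\delta^2\log\hat u=\log\zeta-\gamma$. Applying \eqref{sbp} to $\log\hat u$ gives
\[
(\hat u^{*q})_N=\hat u_m^{q-r}\hat u_{m+1}^r\,\vartheta(N)\qquad(N=qm+r\in\Z,\ 0\le r<q).
\]
This shows that $\log\hat u^{*q}-\log\hat a$ is bounded. Next, passing to the limit shows that \eqref{zrec} holds on $\Z_p$ with $\zeta$ and $\vartheta$ in place of $z$ and $\Theta$. Hence $\delta^2\log\hat u^{*q}=\log\zeta$, and $\log\hat u^{*q}-\log\hat a$ is also affine. It is therefore constant, so $\hat u^{*q}=K\hat a$ for some $K>0$.

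Now consider
\[
\Psi(y)=\sum_{n\in\Z}e^{H(n)}e^{-q\kappa(n-y)^2/2},\qquad \Phi(y)=\sum_{n\in\Z}e^{H(n)}e^{-\kappa(n-y)^2/2}.
\]
On $\R$ these functions are bounded above and below by positive constants. Since
\begin{equation}\label{Psi}
e^{q\kappa y^2/2}\,\Psi(y)=\sum_n\hat u_ne^{q\kappa ny},
\end{equation}
the identity $\hat u^{*q}=K\hat a$ gives $\Psi(y)^q=K\Phi(qy)$. Also, $\Phi$ is $\sqrt q$ times the convolution of $\Psi$ with the centered Gaussian density of variance $1/\kappa-1/(q\kappa)$. It follows that
\[
(\sup\Psi)^q\le K\sqrt q\,\sup\Psi\qquad\text{and}\qquad(\inf\Psi)^q\ge K\sqrt q\,\inf\Psi .
\]
Thus $\sup\Psi\le\inf\Psi$, and $\Psi$ is a positive constant. The right side of \eqref{Psi} is then a positive multiple of $e^{q\kappa y^2/2}$ for real $y$, and hence for complex $y$. This is impossible, because it has the period $2\pi i/(q\kappa)$ and $e^{q\kappa y^2/2}$ does not.
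\end{proof}

The degree of roughness depends on the temperature.

\begin{thm}
Let $G(x)=x\,W(\log_qx)$. For $0<h<x$ put $J(x,h)=\big(G(x+h)-2G(x)+G(x-h)\big)/h$. If $\beta<2$, then $J$ is bounded. If $\beta\ge2$, then for each fixed positive $x\in\Z[1/q]$, as $h\to0$,
\[
J(x,h)=\begin{cases}-\log\log(1/h)+O(1)&\text{if }\beta=2,\\ -(\beta-2)\log(1/h)+O(1)&\text{if }\beta>2,\end{cases}
\]
where the implied constants may depend on $x$.
\end{thm}

\begin{proof}
Choose $k\in\Z$ so that $h'=q^kh$ lies in $(1/q,1]$, and put $x'=q^kx$. Then $J(x,h)=J(x',h')$. The function $G-R$ is bounded. So are the second differences of $x^2$ and $x\log x$ at $x'$ with step $h'\le\min(1,x')$. The slope of $f$ jumps by $\log z_j$ at each integer $j\ge1$, and so
\[
J(x,h)=\frac1{h'}\sum_{j\ge1}\big(h'-|x'-j|\big)^+\log z_j+O(1).
\]
If $\beta<2$, this is bounded by Lemma~\ref{size}. If $x\in\Z[1/q]$ and $h$ is small, then $x'$ is an integer with $\ord x'=\log_q(1/h)+O(1)$. In that case $J(x,h)=\log z_{x'}+O(1)$, and Lemma~\ref{size} finishes the proof.
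\end{proof}

\section{Limits of Probabilities of Cylinder Sets}

We return to the particles. Fix $L\ge1$, and prescribe an occupation number $n_B\ge0$ for each ball of radius $q^{-L}$, with total $N$. This determines $n_B$ for every larger ball $B\subseteq\mf o$. Let $\bn_B$ be the vector of occupation numbers of the $q$ largest proper sub-balls of $B$. Repeated use of the conditional independence in Section~\ref{pf}, together with \eqref{weight}, gives
\begin{equation}\label{cylformula}
\PP_N\{N_B=n_B\text{ for all $B$ of radius }q^{-L}\}=\prod_{\mu(B)>q^{-L}}\frac{\omega(\bn_B;z)}{\Theta_{n_B}} .
\end{equation}

\begin{thm}\label{cyl}
Let $\beta>0$, and let $N\to\infty$ along a sequence of integers. The variables $N_B-N\mu(B)$, indexed by the balls $B\subseteq\mf o$, converge in finite-dimensional distributions if and only if the sequence converges in $\Z_p$. The limiting law depends on the sequence only through its limit in $\Z_p$.
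\end{thm}

\begin{proof}
If $B$ has radius $q^{-L}$, then $N_B-N\mu(B)\equiv-N/q^L\pmod1$. So convergence in distribution forces $N$ to be eventually constant modulo $q^L$, for every $L$.

Conversely, suppose $N\to\nu$ in $\Z_p$. Fix $L$ and write $N=q^LM+r$ with $0\le r<q^L$. Then $r$ is eventually constant, $M\to\infty$, and $M\to\nu'=(\nu-r)/q^L$ in $\Z_p$. Fix integers $e_B$ with sum $r$, indexed by the balls of radius $q^{-L}$. Extend them additively to larger balls, define vectors $\mathbf e_B$ as above, and take $n_B=q^L\mu(B)M+e_B$ in \eqref{cylformula}. The factor belonging to a ball $B$ of radius $q^{i+1-L}$ is
\[
\frac{\omega(\mathbf e_B;\,z_{q^iM+\cdot})}{\Theta_{e_B}(z_{q^iM+\cdot})},\qquad\text{which tends to}\qquad
\frac{\omega(\mathbf e_B;\,\zeta(q^i\nu'+\cdot))}{\Theta_{e_B}(\zeta(q^i\nu'+\cdot))}
\]
by the definition of $\zeta$ and Lemma~\ref{theta}. Given $e_B$, the limit is a probability distribution on the vectors $\mathbf e_B$ with sum $e_B$. So the limits of the probabilities \eqref{cylformula} sum to $1$, and the distributions converge.
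\end{proof}

The same formula shows the transition at $\beta=2$ in terms of particles.

\begin{thm}
Let $\beta>0$, $N=q^k$ and $1\le L\le k$. Let $A$ be the event that every ball of radius $q^{-L}$ holds exactly $q^{k-L}$ particles. Then
\[
-\log\PP_N(A)\asymp\frac{q^L}{g(k-L+1)} .
\]
Consequently, if $\beta<2$, then $\PP_N(A)$ is bounded away from $1$. If $\beta=2$, then $\PP_N(A)\to1$ as $k\to\infty$ exactly when $q^L=o(\log N)$. If $\beta>2$, then $\PP_N(A)\to1$ exactly when $q^L=o(N^{(\beta-2)/(\beta-1)})$.
\end{thm}

\begin{proof}
On $A$ every vector $\bn_B$ in \eqref{cylformula} is balanced. By Lemmas~\ref{theta} and~\ref{size},
\[
-\log\PP_N(A)=\sum_{i=0}^{L-1}q^i\log\Theta_{q^{k-i}}\asymp\sum_{i=0}^{L-1}\frac{q^i}{g(k-i)} .
\]
Since $g$ is increasing, the sum is comparable to its last term. The three consequences follow from the order of growth of $g$.
\end{proof}

\begin{thebibliography}{99}

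\bibitem{BCFG}
M.~Bhargava, J.~Cremona, T.~Fisher and S.~Gajovi\'c.
\newblock The density of polynomials of degree $n$ over $\Z_p$ having exactly $r$ roots in $\mathbb Q_p$.
\newblock arXiv:2101.09590.

\bibitem{BH}
M.~Biskup and H.~Huang.
\newblock Phase transition and critical behavior in hierarchical integer-valued Gaussian and Coulomb gas models.
\newblock arXiv:2412.08964.

\bibitem{BGMR}
J.~Buhler, D.~Goldstein, D.~Moews and J.~Rosenberg.
\newblock The probability that a random monic $p$-adic polynomial splits.
\newblock {\em Experiment. Math.}, 15(1):21--32, 2006.

\bibitem{Cha}
S.~Chatterjee.
\newblock Rigidity of the three-dimensional hierarchical Coulomb gas.
\newblock {\em Probab. Theory Related Fields}, 175:1123--1176, 2019.

\bibitem{Del}
H.~Delange.
\newblock Sur la fonction sommatoire de la fonction ``somme des chiffres''.
\newblock {\em Enseign. Math. (2)}, 21:31--47, 1975.

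\bibitem{Efr}
B.~Efron.
\newblock Increasing properties of P\'olya frequency functions.
\newblock {\em Ann. Math. Statist.}, 36:272--279, 1965.

\bibitem{Hog}
S.~G. Hoggar.
\newblock Chromatic polynomials and logarithmic concavity.
\newblock {\em J. Combin. Theory Ser. B}, 16:248--254, 1974.

\bibitem{MP}
D.~H.~U. Marchetti and J.~F. Perez.
\newblock The Kosterlitz--Thouless phase transition in two-dimensional hierarchical Coulomb gases.
\newblock {\em J. Stat. Phys.}, 55:141--156, 1989.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie.
\newblock {\em Markov Chains and Stochastic Stability}.
\newblock Springer, London, 1993.

\bibitem{NY}
A.~Nishry and O.~Yakir.
\newblock Large charge fluctuations in the hierarchical Coulomb gas.
\newblock arXiv:2403.03603.

\bibitem{Sin}
C.~D. Sinclair.
\newblock Non-Archimedean electrostatics.
\newblock arXiv:2002.07121.

\bibitem{Web1}
J.~Webster.
\newblock log-Coulomb gas with norm-density in $p$-fields.
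\newblock arXiv:2001.03892.

\bibitem{Web2}
J.~Webster.
\newblock log-Coulomb gases in the projective line of a $p$-field.
\newblock arXiv:2110.07854.

\end{thebibliography}

\end{document}
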